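# On the Sparsistency of Variational Estimators for Discrete Graphical Models: A Proof without Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sparsistency theorem of Yang & Ravikumar (2011) for $\ell_1$-regularized variational approximations of the likelihood. We minimize the objective over a small box around the true parameter and test the first-order condition against one Newton step. This single test yields both the elementwise error bound and the absence of false edges. No fixed point theorem or strict convexity is needed. The result covers every minimizer and improves the error bound by a factor of at least two. The printed hypotheses of the theorem require three corrections, and we show by counterexample that none can be omitted.

## 1. Introduction

The graph of a Markov random field records which pairs of its $p$ variables interact directly. One way to learn this graph from $n$ samples is to give every pair a parameter and maximize the likelihood under an $\ell_1$ penalty. For discrete variables the likelihood contains an intractable partition function. Yang & Ravikumar (2011) replace it by a general variational approximation. Their main theorem gives conditions under which the resulting estimator is *sparsistent*: it selects no false edges and finds all sufficiently strong true ones.

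The difficult part is to bound the error in the $\ell_\infty$ norm without losing a factor that grows with the number of parameters. Their proof uses the primal-dual witness method (Wainwright, 2009) in the form developed by Ravikumar et al. (2011). One solves an oracle problem on the true support, freezes its subgradient, and builds a map of a small box into itself. Brouwer's theorem supplies a fixed point, and strict convexity identifies that point with the oracle solution.

Later elementwise analyses also rely on Brouwer's theorem (Loh & Wainwright, 2017; Graczyk et al., 2025). The alternatives we know of assume more or conclude less. Waghmare et al. (2023) use Banach's theorem, which needs a Lipschitz bound on the Taylor remainder, whereas here only its size is controlled. Huang & Zhang (2012) impose incoherence uniformly over a neighborhood. Lee et al. (2015) and Li et al. (2015) work in the $\ell_2$ norm. This costs the square root of the support size, which here is at least $\sqrt p$.

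We keep the incoherence calculation of the witness method and dispense with the fixed point construction. A minimizer over the box exists by compactness. A Newton step from it stays inside the box, and would be a descent direction if it were nonzero. The step is therefore zero, and the required estimates follow at once.

The principle behind this test is known in the calculus of variations. Moameni (2017, Theorem 1.2) shows that a constrained critical point is an unconstrained one when an associated equation has a solution in the constraint set. Our contribution is to apply this principle to a nonsmooth objective on an $\ell_\infty$ box, where it replaces the hard step of the sparsistency proof. We have not seen it used for support recovery, and we prove what we need directly. Apart from elementary convexity, the only result used in the main proof is Hoeffding's inequality.

## 2. Review, Setup and Notation

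### 2.1. Markov Random Fields

Let $V=\{1,\dots,p\}$ with $p\ge2$. A binary pairwise Markov random field has the form
$$
\mathbb P_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\},\qquad \phi_s(x)=x_s,\quad \phi_{st}(x)=x_sx_t\quad(s<t),
$$
where $A$ is the log-partition function. There are $p(p+1)/2$ coordinates, one for each node and each pair.

Let $b$ be the length of the range of the statistics. Thus $b=1$ for $x_s\in\{0,1\}$, and $b=2$ for *spins* $x_s\in\{-1,1\}$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

### 2.2. Variational Approximations

A variational approximation of $A$ is a finite function
$$
B(\theta)=\sup_{\mu\in\mathcal L}\ \langle\theta,\mu\rangle-B^*(\mu), \tag{1}
$$
where $\mathcal L$ stands in for the marginal polytope and $B^*$ for the negative entropy (Wainwright & Jordan, 2008). As a supremum of affine functions, $B$ is convex, and hence continuous. This holds even when $B^*$ is not convex, as in the Bethe approximation. We use no other feature of (1).

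## 3. Graphical Model Selection

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from $\mathbb P_{\theta^*}$. Put $\hat\phi=\frac1n\sum_i\phi(x^{(i)})$ and $\mu^*=\mathbb E\hat\phi=\nabla A(\theta^*)$. The estimator is
$$
\hat\theta\in\arg\min_\theta F(\theta),\qquad F(\theta)=B(\theta)-\langle\theta,\hat\phi\rangle+\lambda\|\theta\|_{1,E}, \tag{2}
$$
where $\|\theta\|_{1,E}=\sum_{s<t}|\theta_{st}|$ leaves the node parameters unpenalized. The edge set of a parameter is $E(\theta)=\{(s,t):\theta_{st}\ne0\}$. We write $S=V\cup E(\theta^*)$, so that $S^c$ is the set of non-edges.

## 4. Sparsistency

As in Yang & Ravikumar (2011), $B$ has a Hessian $Q=\nabla^2B(\theta^*)$ whose block $Q_{SS}$ is invertible. By convexity, $Q_{SS}$ is then positive definite. Define
$$
\kappa_Q=\|Q_{SS}^{-1}\|_\infty,\qquad W=\hat\phi-\nabla B(\theta^*),\qquad \varepsilon=\sqrt{\frac{\log p}{n}},
$$
$$
R(\Delta)=\nabla B(\theta^*+\Delta)-\nabla B(\theta^*)-Q\Delta .
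$$
The three assumptions concern the bias of the approximation, the Taylor remainder, and incoherence.

**Assumption 1.** $\kappa_B:=\|\nabla B(\theta^*)-\mu^*\|_\infty<1$.

**Assumption 2.** There is $\kappa_R>0$ such that, whenever $\Delta_{S^c}=0$ and $\|\Delta\|_\infty\le2\kappa_Q\lambda$, the remainder is defined and satisfies $\|R(\Delta)\|_\infty\le\kappa_R\|\Delta\|_\infty^2$.

**Assumption 3.** $\|Q_{S^cS}Q_{SS}^{-1}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1]$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*
$$
\frac4\alpha\,(b\,\varepsilon+\kappa_B)\ \le\ \lambda\ \le\ \frac{\alpha}{8\kappa_Q^2\kappa_R}. \tag{3}
$$
*Let $r=2\kappa_Q\lambda/(2-\alpha)$. With probability greater than $1-p^{-3/2}$, problem (2) has a solution, and every solution $\hat\theta$ satisfies:*

*(a) $\|\hat\theta-\theta^*\|_\infty<r$;*

*(b) $E(\hat\theta)\subseteq E(\theta^*)$, and every edge with $|\theta^*_{st}|\ge r$ is recovered with the correct sign.*

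*For spins, the factor $b$ may be dropped from (3) if the upper bound is multiplied by $\alpha/4$. The probability is then at least $1-\frac32p^{-3\alpha/2}$.*

Yang & Ravikumar state (a) and (b) with the threshold
$$
r_0=\min\{1/(2\kappa_Q\kappa_R),\ 4\kappa_Q\lambda\}.
$$
Under (3) we have $r_0=4\kappa_Q\lambda\ge2r$, so their conclusions follow from ours.

*Discussion.* The definition of $\kappa_Q$ and the order of the product in Assumption 3 are taken from their proof. Beyond this, our hypotheses differ from the printed ones in three places. In each, the original proof uses something that the original statement does not supply.

1. **Upper bound on $\lambda$.** This bound is absent from their statement but is used in their display (26). For $b=1$ and the smallest permitted $\lambda$, it says exactly that
$$
\gamma:=\frac{\alpha^2}{32\kappa_Q^2\kappa_R}-\kappa_B>0\qquad\text{and}\qquad n\ge\gamma^{-2}\log p .
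$$
This is their sample size condition, except that the exponent is printed there as $+2$.

2. **Radius in Assumption 2.** The printed radius is $\lambda$, but their Lemma 4 applies the assumption at radius $r_0$. We require half of $r_0$.

3. **Range of the statistics.** Their model uses spins, while their Lemma 3 uses Hoeffding's inequality with $b=1$. For $b=1$ we retain their constants $4$ and $32$. For spins, the last part of Theorem 1 retains their choice of $\lambda$ under a tighter upper bound.

The printed statement is false, and each of these corrections is needed.

**Proposition 1.** *For spins, make any one of the following changes to the hypotheses of the first part of Theorem 1:*

*(i) replace the upper bound in (3) by $n\ge\gamma^2\log p$;*

*(ii) require Assumption 2 only for $\|\Delta\|_\infty\le\lambda$;*

*(iii) replace $b$ by $1$ in (3).*

*Then there are instances satisfying the changed hypotheses in which the probability that some solution has $\|\hat\theta-\theta^*\|_\infty\le r_0$ and no false edges is arbitrarily small.*

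The examples are given in Section 6. The proof of Theorem 1 does not depend on them.

## 5. Proof of Sparsistency

We first record the usual first-order condition for a constrained minimum.

**Lemma 1** (Optimality on a Box). *Let $\theta$ minimize $F$ over a product $K$ of compact intervals. Suppose that $B$ is differentiable at $\theta$, and put $g=\nabla B(\theta)-\hat\phi$. Then there is a subgradient $Z\in\partial\|\theta\|_{1,E}$, necessarily with $\|Z\|_\infty\le1$, such that*
$$
\langle g+\lambda Z,\ \theta'-\theta\rangle\ge0\qquad\text{for all }\theta'\in K. \tag{4}
$$

*Proof.* Vary one coordinate $u$. As $Z_u$ runs through its permitted values, $g_u+\lambda Z_u$ runs from the left derivative of $F$ to its right derivative. By minimality it can be chosen zero if $\theta_u$ is inside its interval, nonnegative at the left end, and nonpositive at the right end. If the interval is a point, any choice will do. Every term of the inner product is then nonnegative. $\square$

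**Proof of Theorem 1.** Put $\eta=\alpha\lambda/(2-\alpha)$, so that
$$
\kappa_Q(\lambda+\eta)=r,\qquad (1-\alpha)(\lambda+\eta)+\eta=\lambda .
$$
We work on the event
$$
\|W\|_\infty+\kappa_Rr^2<\eta, \tag{5}
$$
whose probability is bounded at the end.

*The Newton step.* Let $\theta=\theta^*+\Delta$ be any minimizer of $F$ over the compact box
$$
K=\{\theta':\ \theta'_{S^c}=0,\ \|\theta'-\theta^*\|_\infty\le r\}.
$$
Assumption 2 applies on $K$ because $r\le2\kappa_Q\lambda$. Take $g$ and $Z$ from Lemma 1. By the definition of $R$ and by (5),
$$
g=Q\Delta-e,\qquad\text{where } e=W-R(\Delta)\ \text{ and }\ \|e\|_\infty<\eta .
$$
Define $\Delta'$ by
$$
\Delta'_S=Q_{SS}^{-1}(e_S-\lambda Z_S),\qquad \Delta'_{S^c}=0 .
$$
Then $\|\Delta'\|_\infty<\kappa_Q(\eta+\lambda)=r$, so we may take $\theta'=\theta^*+\Delta'$ in (4). Since $(g+\lambda Z)_S=Q_{SS}(\Delta-\Delta')_S$, this gives
$$
(\Delta-\Delta')_S^\top\,Q_{SS}\,(\Delta-\Delta')_S\le0 .
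$$
As $Q_{SS}$ is positive definite, $\Delta=\Delta'$. Consequently
$$
\|\Delta\|_\infty<r,\qquad g_S=-\lambda Z_S, \tag{6}
$$
and Assumption 3 gives
$$
\|g_{S^c}\|_\infty=\big\|Q_{S^cS}Q_{SS}^{-1}(e_S-\lambda Z_S)-e_{S^c}\big\|_\infty<(1-\alpha)(\eta+\lambda)+\eta=\lambda .
$$

*Part (a).* For every $h$, convexity, $\theta_{S^c}=0$ and (6) yield
$$
F(\theta+h)-F(\theta)\ \ge\ \langle g,h\rangle+\lambda\langle Z_S,h_S\rangle+\lambda\|h_{S^c}\|_1\ \ge\ (\lambda-\|g_{S^c}\|_\infty)\,\|h_{S^c}\|_1 .
$$
Thus $\theta$ solves (2), and every solution vanishes on $S^c$.

Suppose some solution were at distance at least $r$ from $\theta^*$. The segment joining it to $\theta$ consists of solutions, and one of them would be at distance exactly $r$. That point would minimize $F$ over $K$. This contradicts (6), which holds for every such minimizer.

*Part (b).* We have shown that $\hat\theta_{S^c}=0$. If $|\theta^*_{st}|\ge r$, then by (a) the estimate $\hat\theta_{st}$ is nonzero and has the sign of $\theta^*_{st}$.

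*Sample noise.* Hoeffding's (1963) inequality states that an average of $n$ independent variables, each confined to an interval of length $b$, deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/b^2}$. A union bound over the coordinates of $\hat\phi-\mu^*$ gives, for $\tau>0$,
$$
\mathbb P\big(\|W\|_\infty>\tau\varepsilon+\kappa_B\big)\le p(p+1)\,p^{-2\tau^2/b^2}. \tag{7}
$$
Put $y=1/(2-\alpha)\in(\frac12,1]$. The upper bound in (3) gives $\kappa_Rr^2\le\alpha\lambda y^2/2$. Together with the lower bound,
$$
\eta-\kappa_Rr^2\ \ge\ \alpha\lambda\Big(y-\frac{y^2}2\Big)\ >\ \frac38\,\alpha\lambda\ \ge\ \frac32\,b\,\varepsilon+\kappa_B .
$$
By (7) with $\tau=3b/2$, the event (5) fails with probability at most $(p+1)p^{-7/2}<p^{-3/2}$.

For the last assertion of the theorem, the tighter upper bound gives $\kappa_Rr^2\le\alpha\eta/8$. Hence
$$
\eta-\kappa_Rr^2\ \ge\ \frac{4(1-\alpha/8)}{2-\alpha}\,(\varepsilon+\kappa_B)\ >\ \Big(2+\frac{3\alpha}4\Big)\varepsilon+\kappa_B .
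$$
With $b=2$ and $\tau=2+3\alpha/4$, the right side of (7) is at most $\frac32p^{-3\alpha/2}$. $\square$

**Summary.** Once the noise is controlled, sparsistency of these estimators follows from one first-order inequality on a box. The test point is the Newton step to which earlier proofs apply Brouwer's theorem. Because a nonzero step is a descent direction for the objective, minimizing over the box already produces the point those proofs seek.

## 6. Proof of Proposition 1

*Part (i).* Take $B=A$ and $\theta^*_{12}=1$, with all other parameters zero. Then $\kappa_B=0$, and $Q$ is the positive definite covariance matrix of $\phi$. Symmetry under $x\mapsto-x$ and independence of the isolated spins give $Q_{S^cS}=0$, so we may take $\alpha=1$. Also $\kappa_Q\ge1$, since the diagonal entries of $Q$ are at most $1$.

The third derivatives of $A$ are bounded, so Assumption 2 holds at every radius with some $\kappa_R\ge1$. Hence $r_0\le\frac12$, and $n\ge\gamma^2\log p$ holds whenever $n\ge\log p$.

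Choose any $\lambda>2$ satisfying the lower bound in (3). Since $\|\nabla A-\hat\phi\|_\infty\le2$ everywhere, every solution has $\hat\theta_{12}=0$, an error of $1>r_0$. For $n=\lceil\log p\rceil$, even the smallest printed choice $\lambda=4\varepsilon$ exceeds $2$.

*Prescribing $B$ locally.* Any convex, continuously differentiable function $P$ on a closed cube $C$ agrees there with an approximation of the form (1). To see this, let
$$
B^*(\mu)=\max_{\theta\in C}\ \langle\theta,\mu\rangle-P(\theta),
$$
and let $\mathcal L$ be a cube containing both $\nabla P(C)$ and the marginal polytope. For $\theta\in C$ we have $\langle\theta,\mu\rangle-B^*(\mu)\le P(\theta)$, with equality at $\mu=\nabla P(\theta)$. The next two examples use this construction. They concern the general class (1), and make no claim about a particular approximation such as the tree-reweighted one.

*Part (ii).* Keep $\theta^*$ from (i). Put $\lambda=8\varepsilon$, with $n$ so large that $\lambda\le1/128$. On $\|\Delta\|_\infty\le1$ prescribe
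$$
B(\theta^*+\Delta)=\langle\mu^*,\Delta\rangle+\sum_uH(\Delta_u),\qquad H'(t)=\tfrac14\max\{-\lambda,\min\{t,\lambda\}\}.
$$
Then $\kappa_B=0$, $Q=I/4$, $\kappa_Q=4$ and $\alpha=1$. The remainder vanishes up to radius $\lambda$, so we may take $\kappa_R=1$. Thus (3) holds and $r_0\le\frac18$.

A solution within $r_0$ of $\theta^*$ has $\hat\theta_{12}>0$. Stationarity then forces
$$
W_{12}=\lambda+H'(\hat\theta_{12}-1)\ge\tfrac34\lambda=6\varepsilon .
$$
By Hoeffding's inequality this has probability at most $2p^{-18}$.

*Part (iii).* Let $p=2m$, with nodes $1,\dots,m,1',\dots,m'$. For each pair $v=(s,t)$ with $s<t\le m$, write $v'=(s',t')$. Put $\lambda=40\varepsilon$ and $\kappa=1/(80\lambda)$. Let $\theta^*_v=5\lambda$ and $\theta^*_{ss'}=n$, with all other parameters zero. On $\|\Delta\|_\infty\le5\lambda$ prescribe
$$
B(\theta^*+\Delta)=\langle\mu^*,\Delta\rangle+\tfrac12\|\Delta\|_2^2+\sum_v\Big(\tfrac12\Delta_{v'}^2-0.9\,\Delta_v\Delta_{v'}+\kappa\Delta_v^2\Delta_{v'}\Big).
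$$
This function is convex on the cube. Indeed, each $(v,v')$ block of its Hessian has diagonal entries at least $7/8$ and $2$, and off-diagonal entry at most $1.025$ in absolute value.

We have $\kappa_B=0$, $Q_{SS}=I$, $\alpha=0.1$ and $\kappa_R=\kappa$. With $b$ replaced by $1$, both inequalities in (3) are equalities, and $r_0=4\lambda$.

Suppose a solution $\theta^*+\Delta$ has $\|\Delta\|_\infty\le4\lambda$ and no false edges. Its $v$ coordinates are positive, so stationarity at $v$ and $v'$ requires
$$
\Delta_v=W_v-\lambda,\qquad \big|-0.9\,\Delta_v+\kappa\Delta_v^2-W_{v'}\big|\le\lambda .
$$
This is impossible if $W_v,W_{v'}\le-1.9\varepsilon$ for some $v$. In that case the expression inside the absolute value is at least
$$
(0.9\cdot41.9+0.5+1.9)\,\varepsilon=40.11\,\varepsilon>\lambda .
$$

It remains to show that such a $v$ is likely to exist. Fix $p$ and let $n\to\infty$. The model converges to independent uniform spins $X_1,\dots,X_m$ with $X_{s'}=X_s$. Under this limit the products $X_sX_t$, $s<t\le m$, are uncorrelated and have variance $1$. By the central limit theorem for bounded triangular arrays, $\sqrt n\,(W_v,W_{v'})_v$ converges in law to $(G_v,G_v)_v$, where the $G_v$ are independent standard normal variables.

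The probability that no such $v$ exists therefore tends to
$$
(1-q)^{\binom m2},\qquad q=\mathbb P\big(G_v\le-1.9\sqrt{\log p}\big)=p^{-1.805+o(1)} .
$$
Since $\binom m2$ is of order $p^2$, this limit tends to zero as $p\to\infty$. $\square$
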